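# Dynamic unsplittable flows with restricted path sets: a sharp threshold at twice the number of path changes

Claude

*Autonomous unpublished manuscript*

## Abstract

Solvers for the dynamic unsplittable flow problem often confine each commodity to candidate paths computed without looking at the other commodities. We determine what such a restriction must cost on instances that can be routed without overflow. For all constants $\varepsilon,\eta,C>0$, we construct undirected networks with $T$ time steps and $n=T^{O(1)}$ nodes that defeat every rule keeping $n^C$ paths per commodity. On some instance, the rule multiplies the number of path changes by more than $2-\varepsilon$ or causes congestion above $T^{1-\eta}$. The factor 2 is exact. On undirected networks with integer capacities between 1 and $U$ and demands at most 1, $O(\log T)$ random paths per time step give, with high probability, at most twice as many changes and congestion $O(\log T\log^4(nU))$. This rests on an oblivious routing for nested graphs whose quality does not depend on their number. In directed networks, we show that $n^C$ paths can leave polynomial congestion even with a single time step.

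## 1. Introduction

An unsplittable flow sends the demand of each commodity along one path of a capacitated network. In the dynamic problem, the network evolves over $T$ time steps and a commodity is penalized each time it changes path. The motivating application is a satellite constellation, where links come and go and every rerouting disturbs a user. An operator wants both little overflow and few path changes.

Lamothe, Rachelson, Haït, Baudoin and Dupé [1] accelerate several of their solvers by restricting the usable paths. For each commodity they compute a few shortest paths at every time step, and allow each of these paths wherever it is valid. In their experiments this saves time but increases the number of path changes.

One may hope to remove the loss with more numerous or better chosen candidates. In a static undirected network, a logarithmic number of random paths per commodity already gives polylogarithmic congestion [2]. We therefore consider every way of choosing the candidates that, like the one in [1], does not look at the other commodities. We prove three results, where $n$ is the number of nodes.

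- **Below a factor 2, no polynomial number of candidates suffices** (Proposition 1). Fix $\varepsilon,\eta,C>0$. There are undirected networks with $n=T^{O(1)}$ on which every rule keeping $n^C$ paths fails on some instance that has a solution without overflow. With probability 0.99, every solution made of candidates has more than $2-\varepsilon$ times the optimal number of changes, or congestion above $T^{1-\eta}$. This holds with unit capacities, unit demands, a common origin and fractional solutions. The exponent in $n=T^{O(1)}$ depends on $\varepsilon,\eta,C$ and is large.

- **At a factor 2, logarithmically many candidates per time step suffice** (Proposition 4). Assume an undirected network, integer capacities between 1 and $U$, and demands at most 1. We give a randomized rule with $\lceil\log T\rceil$ paths per time step. On each instance that has a solution without overflow, with high probability, it at most doubles the number of changes and has congestion $O(\log T\log^4(nU))$. A second rule adds no change and has congestion $O(T\log^4(nU))$, so the exponent of $T$ in the lower bound is optimal.

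- **In directed networks, path changes do not help** (Proposition 2). With one time step, $n^C$ candidates per commodity can leave congestion $n^{\Omega(1/\log C)}$, for every constant $C\ge2$. The previous polynomial lower bound that we know of allows $O(n^{1/5})$ candidates [3].

Section 2 reviews earlier work and Section 3 defines restriction rules. Section 4 proves the lower bounds. Section 5 describes the new rules, whose main ingredient is proved in Appendix A. Section 6 concludes.

## 2. Related work

Routing over several periods with path-change penalties was introduced by Gamvros and Raghavan [4], who solved it with path-sequence variables. Lamothe et al. [1] gave polynomial pricing schemes, an equivalent arc-path relaxation and the restriction studied here. They evaluate this restriction only experimentally. We know of no earlier bound on the number of path changes lost by choosing candidates in advance.

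The static question has a long history. An *oblivious* routing fixes a distribution on paths for each pair of nodes before the demands are known. Its congestion can be kept within $O(\log n)$ of the optimum in undirected graphs [5], but can be $\Omega(\sqrt n)$ times the optimum in directed graphs [6].

A *semi-oblivious* routing fixes only a set of paths, and adapts the flow to the demands. Hajiaghayi, Kleinberg and Leighton [3] showed that polynomially many paths leave a ratio $\Omega(\log n/\log\log n)$ in undirected graphs. They also showed that $O(n^{1/5})$ paths per pair leave a polynomial ratio in directed graphs. Zuzic, Haeupler and Roeyskoe [2] proved that, for undirected graphs and 0/1 demands, logarithmically many paths sampled from an oblivious routing give a polylogarithmic ratio. Our results say exactly how many additional path changes are needed for a guarantee of this kind to survive in a dynamic network.

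Our lower bound hides an uncontested option among contested ones. This idea is central to the matching contractors of Assadi et al. [7]. There, a job chooses a single machine, so a list of polynomial size contains all its options. We hide independent options in many layers, through a variant of hat guessing [8]. Our directed network makes paths unique by giving each commodity its own increment, in the manner of Chuzhoy et al. [9].

Our upper bound also uses known tools. Writing any interval as two members of a family of $O(T\log T)$ intervals is classical for range queries [10]. The passage from average to maximum load is that of Räcke [5]. We use ball growing [11] and repeatedly split off the smaller side of a cluster, as in decremental clustering [12, 13]. What we add is one routing for all graphs of a nested family, with a bound on their *combined* load that is independent of their number.

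## 3. Path restrictions for the dynamic unsplittable flow problem

### 3.1 Notation

Logarithms are in base 2, and paths are elementary. We use the following objects.

- A *network* is a simple graph $(V,E)$ with $n$ nodes, a set $E_t\subseteq E$ of available edges for each $t=0,\dots,T$, and capacities $c_{et}$. We put $c_{et}=0$ when $e\notin E_t$.
- A *commodity* has an origin and a destination at each time step, a fixed demand, and an initial path $p_0$.
- An *instance* is a network together with a finite set of commodities.
- A *solution* gives each commodity a path-sequence $(p_1,\dots,p_T)$, where $p_t$ joins its origin to its destination in $(V,E_t)$. A *path change* occurs at $t\ge1$ when $p_t\ne p_{t-1}$.

The *overflow* at a time step is the sum, over the edges, of the load in excess of the capacity. The *congestion* is the largest ratio of load to capacity over all edges and all steps $t\ge1$.

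A *fractional solution* gives each commodity a convex combination of path-sequences, with loads and path changes averaged accordingly. These are the solutions of the path-sequence relaxation of [1, 4].

### 3.2 Restriction rules

A *restriction rule* receives the whole network, including all future time steps and capacities, and one commodity. It returns a set of *candidate paths* for that commodity. It may use random bits, possibly shared between commodities, that are independent of the instance. Its *size* on a network is the largest number of paths that it returns for one commodity.

A solution is *restricted* if every commodity uses only its candidates. Once the candidates are fixed, the solver sees the whole instance and may combine them in any way.

The rule of [1], with $\kappa$ shortest paths per time step and the initial path, has size at most $\kappa T+1$. Column generation is not a restriction rule, since its prices depend on all the commodities.

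## 4. Limitations of path restrictions

We first build a choice problem in which every short list of choices is bad. We then embed it in an undirected dynamic network and in a directed static one.

### 4.1 A guessing game on links

Fix $\eta\in(0,1)$ and put
$$q=\lceil16/\eta\rceil,\qquad b=\lceil(2q)^{4/\eta}\rceil .$$
Let $j\ge1$ and $L\ge2$ be integers, and let $Q=b^j$.

- A *position* is a cell of an array with $j$ rows and $b$ columns.
- A *direction* $J$ is a set containing one position in each row, and $\mathbf 1_J$ is its indicator vector. There are $Q$ directions.
- A *link* is a triple $(l,y,z)$. Its *layer* is $l\in\{0,\dots,L-1\}$. Its *site* $y$ assigns an element of $\mathbb Z_L$ to each position. Its *coloring* $z$ assigns one of $q$ colors to each position.
- A *type* is a triple $x=(J,y,z^\circ)$, where $J$ is a direction, $y$ is a site, and $z^\circ$ colors the positions outside $J$.
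- The *options* of $x$ in layer $l$ are the $q^j$ links $(l,\,y+l\mathbf 1_J,\,z)$ in which $z$ extends $z^\circ$. A *route* of $x$ consists of one option in each layer.

Links will become edges and types will become commodities. The definitions give at once:

$$\text{for each direction }J,\text{ every link is an option of exactly one type of direction }J.\tag{1}$$

**The secret.** For each position $p$ and each $a\in\mathbb Z_L$, draw a color $\theta_p(a)$ uniformly and independently. A position $p$ is *marked* in the link $(l,y,z)$ if $z_p=\theta_p(y_p)$.

The type $(J,y,z^\circ)$ is *active* if $z^\circ_p\ne\theta_p(y_p)$ for all $p\notin J$. The coordinates of the site outside $J$ are the same in every layer. Hence all marked positions in an option of an active type lie in $J$. For every $\theta$, the set $X$ of active types has size
$$|X|=b^jL^{bj}(q-1)^{bj-j}.$$

Call a link *crowded* if it has at most one marked position per row and at most $4j/q$ marked positions in all. To avoid crowded links, an active type must correctly guess many values $\theta_p(a)$ with $p\in J$. Being active tells it nothing about these values.

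**Lemma 1.**

1. For every $\theta$, the active types have routes that are pairwise link-disjoint.
2. For every $\theta$, there are at most $L|X|/Q^{1-\eta/2}$ crowded links.
3. Give each type a list of at most $\kappa$ routes, independently of $\theta$. Call an active type *lucky* if some route in its list has at most $L/2$ crowded links. The expected number of lucky types is at most $\kappa\,e^{-jL/(3q)}|X|$.

*Proof.* For part 1, give an active type of direction $J$, in each layer, the unique option whose marked set is exactly $J$. The link then determines $J$, and by (1) it determines the type.

For part 2, consider one layer. There are $\binom ji b^i$ sets of $i$ positions with at most one position per row. Each is the marked set of exactly $L^{bj}(q-1)^{bj-i}$ links of the layer. Since $q\le b$, the number of crowded links in the layer, divided by $|X|$, is
$$\sum_{i\le4j/q}\binom ji\Big(\frac{q-1}b\Big)^{j-i}\le(2q)^j\,b^{-j(1-4/q)}\le Q^{-(1-\eta/2)}.$$
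The last step uses $4/q\le\eta/4$ and $2q\le b^{\eta/4}$.

For part 3, fix a type $x=(J,y,z^\circ)$ and one of its routes, and condition on $x$ being active. This event depends only on the functions $\theta_p$ with $p\notin J$. The marks along the route are decided by the $jL$ distinct variables $\theta_p(y_p+l)$, with $p\in J$ and $0\le l<L$. Their total number is therefore binomial with parameters $jL$ and $1/q$.

If the route has at most $L/2$ crowded links, then at least $L/2$ of its links carry more than $4j/q$ marks. The total then exceeds $2jL/q$, which is twice its mean. By the Chernoff bound, this has probability at most $e^{-jL/(3q)}$. Now sum over the list of $x$ and over all types, using $\sum_x\Pr[x\text{ is active}]=|X|$. ∎

Both networks below have two nodes per link, at most $2L+3$ nodes per type, and at most one further node. There are $L(qL)^{bj}$ links and at most $b^j(qL)^{bj}$ types. Consequently
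$$n\le6L\,b^j(qL)^{bj}\le(qL)^{2bj}.\tag{2}$$

### 4.2 Undirected dynamic networks

**Proposition 1.** *For all $\varepsilon,\eta\in(0,1)$ there is a constant $A$ with the following property. For all integers $T\ge A$ and $\lambda\ge2$, there is an undirected network with $T$ time steps, unit capacities and at most $T^{A\log\lambda}$ nodes. For every rule of size at most $T^\lambda$ on this network, there is an instance with unit demands and a common origin such that:*

1. *the minimum number $\Gamma>0$ of path changes is attained by a solution without overflow;*
2. *with probability at least $0.99$, every restricted fractional solution with at most $(2-\varepsilon)\Gamma$ path changes has a time step at which the overflow is at least the total demand, even after all capacities are multiplied by $T^{1-\eta}$.*

In particular, the congestion exceeds $T^{1-\eta}$. The overflow also exceeds the allowance used in [1], which is 1% of the total demand.

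Two choices of parameters are useful. Given $C$, choose a constant $\lambda$ with $\lambda\ge CA\log\lambda$. Then $n=T^{O(1)}$, and the proposition covers all rules of size $n^C$. Alternatively, fix $T$ and let $\lambda$ grow, so that $T^\lambda\ge2^{n^{1/(A\log T)}}$. Thus, for every constant bound on the congestion, even $2^{n^\delta}$ candidates fail for some $\delta>0$.

*Proof.* Let $R=\lceil2/\varepsilon\rceil$, and let $j$ be the largest integer with $(R+1)b^j\le T$. Put
$$L=\lambda\,\lceil12q\ln b+16/\varepsilon\rceil .$$
Since $Q>T/((R+1)b)$, we can take $A$ large enough that $T\ge A$ implies
$$Q\ge\sqrt T,\qquad \frac{T^{1-\eta}}{Q^{1-\eta/2}}\le\frac\varepsilon{16},\qquad\frac4{\varepsilon T^2}\le0.01.\tag{3}$$
As $j\le\log T$, inequality (2) gives $n\le T^{2b\log(qL)}$. This is at most $T^{A\log\lambda}$ for large enough $A$.

**The graph.** Each link $e$ is an edge $e^-e^+$, available at all times. There is a common origin $O$. Each type $x$ has a destination $D^x$, a *direct edge* $OD^x$, and two *chains*, numbered 0 and 1.

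A chain has its own nodes $v_0,\dots,v_L$. Its edges are $Ov_0$ and $v_LD^x$, together with $v_le^-$ and $e^+v_{l+1}$ for every layer $l$ and every option $e$ of $x$ in that layer. A route of $x$ thus defines one path from $O$ to $D^x$ through each chain.

**The time steps.** Number the directions from 1 to $Q$. For direction $a$ and $r=1,\dots,R$, define the *window*
$$I_{a,r}=\{a+(r-1)Q,\dots,a+rQ-1\}.$$
For a type of direction $a$, the edges of chain $r\bmod2$ are available during $I_{a,r}$, and chain edges are available at no other time. Its direct edge is available exactly at the steps outside its $R$ windows, including step 0, and is its initial path.

For fixed $r$, the windows of all directions contain the step $rQ$. The instance for a secret $\theta$ has one commodity of unit demand from $O$ to $D^x$ for each active type $x$.

**The optimal solution.** For a type of direction $a$, the only available edge at $D^x$ is replaced at each of the steps $a,a+Q,\dots,a+RQ$. Every solution therefore has at least $\Gamma=(R+1)|X|$ changes.

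To attain this number, send each commodity along its route from Lemma 1(1) during each window, and along its direct edge otherwise. No edge is ever shared, so there is no overflow.

**Paths kept for a whole window.** Consider the edges that are available throughout $I_{a,r}$. A chain edge of another direction $a'$ is available during maximal intervals of length exactly $Q$, which start at steps congruent to $a'$ modulo $Q$. None of these intervals contains $I_{a,r}$. An available direct edge ends at a leaf.

What remains is the links and one chain for each type of direction $a$. By (1), each link is attached to exactly one of these chains, so the chains and their links meet only at $O$. Hence a commodity of direction $a$ that keeps one path throughout $I_{a,r}$ follows one of its own routes.

**Choice of the instance.** For each type, list the routes whose path through one of the two chains is a candidate. These lists have size at most $T^\lambda$ and are independent of $\theta$. Moreover,
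$$e^{-jL/(3q)}\le Q^{-4\lambda}\le T^{-2\lambda}.$$
By Lemma 1(3), the expected number of lucky types is at most $|X|/T^2$. By Markov's inequality and (3), it exceeds $\varepsilon|X|/4$ with probability at most $0.01$. This probability is over both $\theta$ and the rule. We fix a secret $\theta$ for which the same bound holds over the rule alone.

**The overflow.** Suppose that at most $\varepsilon|X|/4$ types are lucky. Take a restricted fractional solution with at most $(2-\varepsilon)\Gamma$ changes. Let $\mu_{x,r}$ be the weight of the path-sequences of $x$ that keep one path throughout its $r$-th window.

Commodity $x$ makes at least $R+1+\sum_r(1-\mu_{x,r})$ changes. Therefore
$$\sum_{x\in X}\sum_{r=1}^R\mu_{x,r}\ge\big(2R+1-(2-\varepsilon)(R+1)\big)|X|\ge\frac{\varepsilon R}2|X|.$$
For some $r$ we thus have $\sum_x\mu_{x,r}\ge\varepsilon|X|/2$. The types that are not lucky contribute at least $\varepsilon|X|/4$ to this sum. Each path that they keep for the whole window uses more than $L/2$ crowded links. So at step $rQ$, the crowded links carry a total load of at least $\varepsilon L|X|/8$.

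By Lemma 1(2) and (3), their total capacity after multiplication by $T^{1-\eta}$ is at most $\varepsilon L|X|/16$. The overflow is at least $\varepsilon L|X|/16\ge|X|$, which is the total demand. ∎

*Remark.* The network changes gradually. Between two consecutive steps, only the edges belonging to one direction change their availability. They form a fraction at most $1/Q=O(1/T)$ of $E$.

### 4.3 Directed networks

In a directed network, the arcs can play the role that the windows played above.

**Proposition 2.** *There is a constant $A$ with the following property. For all integers $\rho\ge A$ and $\lambda\ge2$, there is a directed acyclic network with one time step, unit capacities and at most $\rho^{A\log\lambda}$ nodes. For every rule of size at most $\rho^\lambda$ on this network, some instance with unit demands has a solution without overflow, while with probability at least $0.99$ every restricted fractional solution has congestion at least $\rho$.*

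For $C\ge2$, taking $\lambda=\Theta(C\log C)$ shows that $n^C$ candidates leave congestion $n^{\Omega(1/\log C)}$.

*Proof.* Take $\eta=1/2$ and $L=\lambda\lceil12q\ln b\rceil$. Let $j$ be the least integer with $Q\ge\rho^2$. For large $\rho$ we have $Q\le\rho^3$, and (2) gives the bound on the number of nodes.

Each link $e$ is an arc $e^-\to e^+$. Each type $x$ has nodes $v_0^x,\dots,v_L^x$, with arcs $v_l^x\to e^-$ and $e^+\to v_{l+1}^x$ for each of its options $e$ in layer $l$. Its commodity goes from $v_0^x$ to $v_L^x$. Its initial path is any route fixed independently of $\theta$.

We claim that every path of this commodity is a route of $x=(J,y,z^\circ)$. Such a path visits nodes $v_0^{x_0},\dots,v_L^{x_L}$ with $x_0=x_L=x$, and its link in layer $l$ is an option of both $x_l$ and $x_{l+1}$. Let $J_l$ be the direction of $x_l$. The first link has site $y$ and the last has site $y+(L-1)\mathbf 1_J$. Hence
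$$\sum_{l=1}^{L-1}\mathbf 1_{J_l}\equiv(L-1)\mathbf 1_J\pmod L.$$
All entries on both sides lie in $\{0,\dots,L-1\}$, so equality holds over the integers. This forces $J_l=J$ for every $l$. By (1) and induction, $x_l=x$ for every $l$, which proves the claim.

The instance again consists of the active types, and Lemma 1(1) routes it without overflow. By Lemma 1(3), the expected fraction of lucky types is at most $\rho^\lambda Q^{-4\lambda}\le\rho^{-14}$. As before, we can fix $\theta$ so that, with probability at least $0.99$, at most half of the active types are lucky.

The other types then put a load of at least $L|X|/4$ on at most $L|X|/Q^{3/4}$ crowded links. The congestion is at least $Q^{3/4}/4\ge\rho^{3/2}/4\ge\rho$. ∎

## 5. New restriction rules for undirected networks

The windows of Section 4.2 overlap, but none contains another. We now show that intervals ordered by inclusion cause no such difficulty. One additional change per path is enough to reduce to that case.

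### 5.1 Oblivious routing in nested graphs

Let $H_1\subseteq\dots\subseteq H_N$ be undirected multigraphs on the same nodes, where $H_N$ has $M\ge1$ edges.

- A *request* is a triple $(u,v,i)$, where $u$ and $v$ are distinct nodes connected in $H_i$.
- A *table* assigns to each request $(u,v,i)$ a path from $u$ to $v$ in $H_i$.
- A family of requests with demands, in which repetitions are allowed, is *routable* if each request can send its demand as a flow in its own graph $H_i$, with total flow at most 1 on every edge.

**Proposition 3.** *One can compute in polynomial time a list of $O(M\log2M)$ tables with the following property. For every routable family and every edge, the load of the edge, averaged over the tables of the list, is $O(\log^42M)$.*

The proof is given in Appendix A. Applying a static oblivious routing to each $H_i$ separately would give a bound proportional to $N$.

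### 5.2 The two rules

**Proposition 4.** *Consider undirected networks with $T\ge2$, in which available edges have integer capacities between 1 and $U$, and commodities of demand at most 1. There are two randomized rules, running in time polynomial in $n$, $T$ and $U$, with the guarantees below. For every instance that has a solution without overflow and with $\Gamma$ path changes, the stated restricted solution exists with probability at least $1-1/(nT)$.*

1. *The first rule has size at most $T\lceil\log T\rceil+1$. It admits a solution with at most $2\Gamma$ changes and congestion $O(\log T\,\log^4(nU))$.*
2. *The second rule has size at most $T(T+1)/2+1$. It admits a solution with at most $\Gamma$ changes and congestion $O(T\log^4(nU))$.*

*Proof.* Call a sequence of time intervals $I_1\supset\dots\supset I_N$ a *nest*, and say that it covers the steps of $I_1$. Suppose that we have a collection of nests such that:

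- each time step is covered by at most $h$ nests;
- every interval is a disjoint union of at most $\beta$ members of the nests.

We construct a rule that gives at most $\beta\Gamma$ changes and congestion $O(h\log^4(nU)+\log(nT))$. We choose the nests at the end.

**Choice of the candidates.** For a nest $I_1\supset\dots\supset I_N$, put $c_e^i=\min_{t\in I_i}c_{et}$. This number is nondecreasing in $i$. Let $H_i$ contain the first $c_e^i$ parallel copies of each edge $e$. These multigraphs are nested and have at most $n^2U$ edges. Compute the tables of Proposition 3, and let $\rho=O(\log^4(nU))$ be its bound on the average load.

Consider a commodity and a member $I_i$ of the nest. Suppose that the endpoints of the commodity are constant on $I_i$ and connected in $H_i$. Then draw a table uniformly, and take as a candidate the path that it assigns to these endpoints in $H_i$. This path is valid throughout $I_i$. All draws are independent, over commodities, nests and members. The initial path is also a candidate.

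**The restricted solution.** Fix a solution without overflow and with $\Gamma$ changes, independently of the draws. Let each commodity keep its initial path for as long as it does in this solution.

The rest of the solution consists of $\Gamma$ intervals, each starting with a change, during which one commodity keeps one path. Cut each of them into at most $\beta$ *pieces* that are members of the nests. On each piece, use the candidate drawn for it. This gives a restricted solution with at most $\beta\Gamma$ changes.

**The pieces of one nest are routable.** View a piece equal to $I_i$ as a request of index $i$, with the demand of its commodity. All pieces of index at most $i$ contain $I_i$. In the fixed solution, those that use an edge $e$ therefore use it simultaneously at every step of $I_i$. Their total demand is at most $c_e^i$.

Fill the copies of $e$ one after the other, taking these pieces by increasing index and splitting a demand between copies when needed. A piece of index $i$ then occupies only the first $c_e^i$ copies. Doing this on every edge shows that the family is routable.

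**The congestion.** By Proposition 3, the pieces of one nest put an expected load of at most $\rho$ on each copy of an edge. A piece containing step $t$ uses only the first $c_{et}$ copies of $e$. Summing over the nests that cover $t$, the pieces put an expected load of at most $h\rho\,c_{et}$ on $e$ at step $t$.

This load is a sum of independent variables in $[0,1]$. By the Chernoff bound, such a sum exceeds $a$ with probability at most $2^{-a}$ whenever $a$ is at least six times its mean. Take $a=(6h\rho+3\log(nT))\,c_{et}$ and use $c_{et}\ge1$. A union bound over at most $n^2T$ pairs $(e,t)$ gives a failure probability of at most $1/(nT)$. The initial paths add a load of at most $c_{et}$. This proves the claimed congestion.

**The nests of the first rule.** Let $h=\lceil\log T\rceil$. For each $\ell=0,\dots,h-1$, cut the horizon into consecutive blocks of $2^\ell$ steps, numbered from 1. The last block may be shorter. Each odd-numbered block gives the nest of its suffixes, and each even-numbered block gives the nest of its prefixes. There are $Th$ members in all, and each step is covered by $h$ nests.

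A single step is a block for $\ell=0$. For an interval $[t,t']$ with $t<t'$, take the least $\ell\ge0$ for which $t$ and $t'$ lie in the same block of $2^{\ell+1}$ steps. The interval is then a suffix of an odd block of $2^\ell$ steps followed by a prefix of the next block. Thus $\beta=2$.

**The nests of the second rule.** For each step, take the nest of all intervals that start at this step. Then $\beta=1$ and $h\le T$, and there are $T(T+1)/2$ members. ∎

*Remark.* Keeping the paths of all the tables, instead of drawing one, gives deterministic rules of size polynomial in $n$, $T$ and $U$. Their candidates contain every possible draw, so their guarantees hold for all instances at once. The threshold at 2 therefore also holds for deterministic rules of polynomial size, when $U$ is polynomially bounded.

Proposition 4 asserts that the candidates contain a good solution. Finding that solution remains the task of the solver.

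## 6. Conclusion

We have studied candidate paths that are chosen for each commodity without knowledge of the others. In undirected networks, every rule of polynomial size that loses a constant factor smaller than 2 in path changes can suffer congestion nearly linear in the horizon. When no demand exceeds the smallest capacity and capacities are polynomially bounded, a factor 2 allows polylogarithmic congestion, with only logarithmically many paths per time step. In directed networks, no rule of polynomial size avoids polynomial congestion.

Our lower bounds are worst-case statements with large constants, and they do not predict the loss on the benchmarks of [1]. It would be useful to test whether computing candidates on prefixes and suffixes of dyadic blocks, rather than on single time steps, improves those solvers. Two theoretical questions remain open: the best polylogarithmic factor in Proposition 3, and whether the exponent $\Omega(1/\log C)$ in the directed bound is optimal.

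## Appendix A. Proof of the oblivious routing bound for nested graphs

We prove Proposition 3 in three steps. We first cluster all the graphs so that each node changes its center only a few times. We then build one table with small total load. Finally, we average several tables to bound the load of every edge.

Give each node the weight $\omega(v)=1+\deg_{H_N}(v)$, and let $\Lambda\ge4$ be the total weight. Distances count edges.

**Lemma 2.** *For every $\varphi\in(0,1]$, one can compute maps $f_1,\dots,f_N$ from nodes to nodes such that:*

1. *$v$ and $f_i(v)$ are at distance at most $6\varphi^{-1}\log\Lambda$ in $H_i$;*
2. *for each $v$, the sequence $f_1(v),\dots,f_N(v)$ changes value at most $\log\Lambda$ times;*
3. *at most $\varphi\Lambda\log\Lambda$ edges $uv$ satisfy $uv\in H_i$ and $f_i(u)\ne f_i(v)$ for some $i$.*

*Proof.* Let $r^*=\lceil2\varphi^{-1}\ln\Lambda\rceil$. We maintain a partition of the nodes into named clusters, starting with a single cluster. We process the stages $i=N,N-1,\dots,1$ in this order.

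At stage $i$, we split clusters as long as some cluster $S$ has two nodes at distance more than $2r^*$ in $H_i[S]$. The distance may be infinite. The balls of radius $r^*$ around these two nodes in $H_i[S]$ are disjoint, so one of them has weight at most $\omega(S)/2$. Let $B_r$ be the ball of radius $r$ around that node, and let $\partial_r$ be the number of edges of $H_i[S]$ leaving $B_r$.

We have $\omega(B_{r+1})\ge\omega(B_r)+\partial_r$. If $\partial_r>\varphi\,\omega(B_r)$ held for all $r<r^*$, we would obtain
$$\omega(B_{r^*})>(1+\varphi)^{r^*}\ge e^{\varphi r^*/2}\ge\Lambda,$$
which is impossible. Choose $r<r^*$ with $\partial_r\le\varphi\,\omega(B_r)$. Make $B_r$ a cluster with a new name, and let the nonempty set $S\setminus B_r$ keep the name of $S$.

After the last stage, choose in each cluster a node as the *center* of its name. This node has carried that name ever since the name was created. Let $f_i(v)$ be the center of the name that $v$ carries at the end of stage $i$.

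At that moment, $v$ and $f_i(v)$ lie in the same cluster. Their distance in $H_i$ is at most $2r^*\le6\varphi^{-1}\log\Lambda$, which proves part 1.

Whenever a node is renamed, the weight of its cluster is at least halved. This happens at most $\log\Lambda$ times, which proves part 2.

For part 3, take an edge of $H_i$ whose ends lie in different clusters after stage $i$. They were separated at some stage $i'\ge i$. The edge belongs to $H_{i'}$, so it was counted in $\partial_r$ for that split. Charging $\partial_r$ to the renamed nodes, the sum of $\partial_r$ over all splits is at most $\varphi\sum_v\omega(v)\log\Lambda$. ∎

**Lemma 3.** *One can compute a table and numbers $y_e\ge0$ with $\sum_ey_e=O(\Lambda\log^4\Lambda)$, such that every routable family, when routed by the table, puts a load of at most $y_e$ on each edge $e$.*

*Proof.* Let $s_{\max}=O(\log\Lambda)$ be the least integer with $2^{s_{\max}}>\Lambda\log\Lambda$. For $s=1,\dots,s_{\max}$, let $f_i^s$ be the maps of Lemma 2 for $\varphi=2^{-s}$. Let $f_i^0$ be the identity.

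Let $F^s$ be the set of edges described in Lemma 2(3) for the maps $f_i^s$. Then $|F^s|\le2^{-s}\Lambda\log\Lambda$, including for $s=0$. In particular $F^{s_{\max}}$ is empty, so $f_i^{s_{\max}}$ is constant on each connected component of $H_i$.

**Labels.** For $s<s_{\max}$, the *label* of $v$ at scale $s$ and index $i$ is the pair $(f_i^s(v),f_i^{s+1}(v))$. By Lemma 2(2), a node has at most $2\log\Lambda+1$ different labels at each scale.

For each label $a$ that occurs at scale $s$, let $i(a)$ be the *smallest* index at which it occurs. Let $P_a^s$ be a shortest path in $H_{i(a)}$ between the two nodes of $a$. By Lemma 2(1), it has at most $18\cdot2^s\log\Lambda$ edges. Since the graphs are nested, this one path lies in $H_i$ for every index $i$ at which the label occurs.

Let $F_a^s$ be the set of edges $uv$ such that, for some $i$, the edge is in $H_i$ and exactly one of $u,v$ has label $a$ at scale $s$ and index $i$. Such an edge lies in $F^s\cup F^{s+1}$. It belongs to $F_a^s$ for at most $2(2\log\Lambda+1)$ labels $a$. Hence
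$$\sum_a|F_a^s|=O(2^{-s}\Lambda\log^2\Lambda).\tag{4}$$

**The table.** For a request $(u,v,i)$, let $s^*$ be the least scale with $f_i^{s^*}(u)=f_i^{s^*}(v)$. Consider the walk
$$u=f_i^0(u),\ f_i^1(u),\ \dots,\ f_i^{s^*}(u)=f_i^{s^*}(v),\ \dots,\ f_i^1(v),\ f_i^0(v)=v,$$
in which consecutive nodes are joined by the path $P_a^s$ of the corresponding label. It lies in $H_i$. The table assigns to the request a path obtained by removing cycles from this walk.

**The load.** Suppose that the walk uses $P_a^s$. Then $s<s^*$, so $u$ and $v$ have different labels at scale $s$ and index $i$, and exactly one of these labels is $a$. Every path from $u$ to $v$ in $H_i$ therefore contains an edge of $F_a^s$.

In a routable family, the requests whose walks use $P_a^s$ thus have total demand at most $|F_a^s|$. We may take
$$y_e=\sum_{(s,a):\,e\in P_a^s}|F_a^s|.$$
By (4) and the bound on the length of $P_a^s$, each of the $s_{\max}$ scales contributes $O(\Lambda\log^3\Lambda)$ to $\sum_ey_e$. ∎

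*Proof of Proposition 3.* Delete the isolated nodes of $H_N$, so that at most $2M$ nodes remain.

**Weighted edges.** Let $\pi$ be a probability vector on the edges. Subdivide each edge $e$ into $w_e=\lfloor M\pi_e\rfloor+1$ edges, present in the same graphs $H_i$ as $e$. The subdivided graph has at most $2M$ edges and at most $3M$ nodes, so its total weight is at most $7M$. Routable families remain routable.

Apply Lemma 3 to the subdivided graphs. A path between original nodes uses either all the parts of an edge or none. We obtain a table for the original graphs, and the least of the bounds on the parts of $e$ is a valid load bound $y_e$ for $e$. Thus
$$\sum_ew_ey_e\le M\rho_0$$
for an integer $\rho_0=O(\log^42M)$ that does not depend on $\pi$. Since $w_e\ge M\pi_e$ and $w_e\ge1$,
$$\sum_e\pi_ey_e\le\rho_0\qquad\text{and}\qquad y_e\le M\rho_0\ \text{ for all }e.\tag{5}$$

**Averaging.** Start with $W_e=1$ for every edge, and perform $\tau=M\lceil\log2M\rceil$ rounds. In each round, take $\pi$ proportional to $W$, and compute a table and bounds $y$ satisfying (5). Then multiply each $W_e$ by $1+y_e/(M\rho_0)$.

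By (5), each round multiplies $\sum_eW_e$ by at most $1+1/M$. The final sum is therefore at most $M\exp(\tau/M)$. Let $Y_e$ be the sum of the bounds $y_e$ over all rounds. Since $1+x\ge2^x$ on $[0,1]$, the final value of $W_e$ is at least $2^{Y_e/(M\rho_0)}$. Comparing the two estimates gives
$$\frac{Y_e}\tau\le\frac{M\rho_0}\tau\Big(\log M+\frac{\tau}{M\ln2}\Big)\le3\rho_0 .$$
For every routable family, the load of $e$ averaged over the $\tau$ tables is at most $Y_e/\tau=O(\log^42M)$. Every step of the construction takes polynomial time. ∎
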